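# A Short Proof of Local Linear Convergence for Personalized PageRank Vector Computation

Claude

*Autonomous unpublished manuscript*

## Abstract

FwdPush is the standard local algorithm for Personalized PageRank Vectors. Chen, Guo, Zhou, Yang and Skiena proved that each of its epochs contracts the $\ell_1$ error by a factor $1-\alpha\gamma_t$, where $\gamma_t$ is a ratio of two local volumes, and they deduced a local run time bound. We give a short, self-contained proof of both statements, with the same constants, for directed and undirected graphs. The contraction comes from counting edges: the heaviest $\gamma_t$ fraction of the edges that carry residual must carry at least a $\gamma_t$ fraction of it. The proof needs no matrix inverse, power series or random walk. The same count also gives the run time bound $\frac{\operatorname{vol}(\mathcal S)}{\alpha}\log\frac{e}{\epsilon}$, where $\mathcal S$ is the support of the output.

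**Keywords:** Personalized PageRank, forward push, local linear convergence

## 1 Introduction

A Personalized PageRank Vector (PPV) measures how close each node of a graph is to a source node. The FwdPush algorithm [1] approximates it by working only at nodes with a large residual. With teleportation parameter $\alpha$ and precision $\epsilon$, it takes $\mathcal O(\frac1{\alpha\epsilon})$ operations. On a graph with $m$ edges, its queue implementation also takes $\mathcal O(\frac m\alpha\log\frac1\epsilon)$ operations when $\epsilon<(2m)^{-1}$ [9]. Chen et al. [3, Theorem 2] kept the logarithmic dependence on $\epsilon$ and replaced $m$ by volumes that the algorithm actually meets.

Their proof derives a linear invariant by inverting a matrix and telescoping over the pushes. It uses the equality of the error and the residual mass, which follows from positivity of that inverse. It then compares ratios of sums over the active and the inactive nodes. This suggests two questions. **Q1.** How much of this computation is needed? **Q2.** Can the run time be bounded by a single volume, without averages over the execution?

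We answer both.

- We prove the theorem of Chen et al. in three short paragraphs, using no earlier result. Their equivalence between FwdPush and Gauss-Seidel [3, Theorem 1] appears on the way.
- With the same edge count, we bound the run time by the volume of the output. This bound implies those of [1] and [9].

Sec. 2 reviews earlier proofs, and Sec. 3 fixes the notation. The proofs are in Sec. 4, and Sec. 5 compares them with the original. Appendix A treats boundary cases and conventions.

## 2 Related Work

**Convergence of FwdPush.** Wu et al. [9] obtained the contraction factor $1-\alpha\operatorname{vol}(\mathcal S_t)/m$, where $\mathcal S_t$ is the set of active nodes. Chen et al. [3] refined their argument to make it local. We keep the plan of [3], which is to contract the residual and then bound it from below. The lower bound is also their observation. Zhou et al. [12] and Bai et al. [2] extend the plan to other solvers on undirected graphs. They define $\gamma_t$ as the fraction of the residual that is pushed. To recover the theorem of [3] from that form, one must still compare this fraction with the volume ratio, and the residual with the error.

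**Error and residual.** The equality of the $\ell_1$ error and the residual mass is well known. Hong et al. [6] prove it by induction and a Neumann series, and Wu et al. [9] explain it through random walks. The survey [10] derives it from the decomposition theorem for PPVs. We read the underlying invariant as a balance of mass, as is done for the divisible sandpile [7]. One of our two subsequent inequalities is the usual a posteriori estimate for a contraction.

**Mass on edges.** Spreading the mass of a node over its edges and ordering them by load is the device behind the Lovász–Simonovits curve [8]. Andersen et al. [1] use it to analyze sweep cuts. We apply its most elementary property to the residual.

**Other local methods.** On undirected graphs, bounds in terms of a support volume are known for $\ell_1$-regularized PageRank [5]. Recent algorithms improve the dependence on $\alpha$ [4, 11]. These bounds concern algorithms other than FwdPush.

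## 3 Preliminary

**Notations.** Let $\mathcal G=(\mathcal V,\mathcal E)$ be a finite directed graph with $m$ edges. An undirected edge counts as two opposite edges, and loops are allowed. Every out-degree $d_v$ is at least 1 (see Appendix A for dangling nodes). We write $\operatorname{vol}(\mathcal S)=\sum_{v\in\mathcal S}d_v$ for the number of edges that start in $\mathcal S$, and $\mathbf e_s$ for the indicator vector of a node $s$. Logarithms are natural.

### 3.1 Personalized PageRank Vector

Let $P_{vu}=1/d_u$ if $(u,v)\in\mathcal E$, and $P_{vu}=0$ otherwise. The matrix $\mathbf P$ is nonnegative and its columns sum to 1. Thus it preserves the sum of the coordinates of a vector and does not increase the $\ell_1$ norm. For $\alpha\in(0,1)$, the PPV of a source $s$ is the solution of

$$\mathbf x^*=\alpha\mathbf e_s+(1-\alpha)\mathbf P\mathbf x^*. \tag{1}$$

### 3.2 FwdPush algorithm

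The algorithm keeps an estimate $\mathbf x$ and a residual $\mathbf r\ge\mathbf 0$, starting from $\mathbf x=\mathbf 0$ and $\mathbf r=\mathbf e_s$. A node $u$ is *active* if $r_u\ge\epsilon d_u$. The source is active at the start, that is, $0<\epsilon\le1/d_s$. A *push* at an active node $u$ moves the amount $\rho=r_u$ in three steps:

1. Set $r_u$ to $0$.
2. Add $\alpha\rho$ to $x_u$.
3. Add $(1-\alpha)\rho/d_u$ to $r_v$ for each edge $(u,v)$.

The push costs $d_u$ operations. It lowers $\|\mathbf r\|_1$ by $\alpha\rho\ge\alpha\epsilon$, so there are finitely many pushes.

A node joins a first-in-first-out queue when it becomes active. Its residual can only grow while it waits, so between pushes the queue holds exactly the active nodes. An *epoch* pushes, once each, the nodes that are in the queue when the epoch begins. These are the epochs that a dummy node delimits in [3, Algorithm 3].

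We number epochs from 0 and let $\mathbf x^t,\mathbf r^t$ be the vectors after $t$ epochs. Define

$$\mathcal S_t=\{v:r^t_v\ge\epsilon d_v\},\qquad \mathcal I_t=\{v:r_v^t>0\},\qquad \gamma_t=\frac{\operatorname{vol}(\mathcal S_t)}{\operatorname{vol}(\mathcal I_t)}.$$

Every push leaves some positive residual, so $\mathcal I_t$ is never empty. Epoch $t$ costs $\operatorname{vol}(\mathcal S_t)$ operations.

## 4 Locality analysis by counting edges

### 4.1 Local linear convergence

**Theorem 1 (Local linear convergence [3, Theorem 2]).** *Every epoch $t$ of FwdPush satisfies*

$$\|\mathbf x^{t+1}-\mathbf x^*\|_1\le(1-\alpha\gamma_t)\,\|\mathbf x^t-\mathbf x^*\|_1. \tag{2}$$

*Let $\overline{\operatorname{vol}}$ and $\bar\gamma$ be the averages of $\operatorname{vol}(\mathcal S_t)$ and $\gamma_t$ over the first $T\ge1$ epochs, and let $C_{\alpha,T}=1/((1-\alpha)|\mathcal I_T|)$. Then*

$$\sum_{t=0}^{T-1}\operatorname{vol}(\mathcal S_t)\le\frac{\overline{\operatorname{vol}}}{\alpha\bar\gamma}\,\log\frac{C_{\alpha,T}}{\epsilon}. \tag{3}$$

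*When $T$ is the total number of epochs, this bounds the run time.*

One lemma lets us work with the residual alone.

**Lemma 2 (Error equals residual mass).** *Before and after every push, $\|\mathbf x^*-\mathbf x\|_1=\|\mathbf r\|_1$.*

*Proof.* So far, node $u$ has pushed a total of $x_u/\alpha$. The residual of a node is what it started with, plus what it received, minus what it pushed. Multiplied by $\alpha$, this says

$$\alpha\mathbf r=\alpha\mathbf e_s+(1-\alpha)\mathbf P\mathbf x-\mathbf x. \tag{4}$$

By (1), the error $\mathbf z=\mathbf x^*-\mathbf x$ therefore satisfies $\mathbf z=\alpha\mathbf r+(1-\alpha)\mathbf P\mathbf z$. Summing coordinates gives $\sum_v z_v=\|\mathbf r\|_1$, so $\|\mathbf z\|_1\ge\|\mathbf r\|_1$. Taking norms gives $\|\mathbf z\|_1\le\alpha\|\mathbf r\|_1+(1-\alpha)\|\mathbf z\|_1$, so $\|\mathbf z\|_1\le\|\mathbf r\|_1$. ∎

*Proof of Theorem 1.* Give each edge $(u,v)$ the *load* $r^t_u/d_u$. The loads sum to $\|\mathbf r^t\|_1$, and $\operatorname{vol}(\mathcal I_t)$ of them are positive. The edges starting in $\mathcal S_t$ are exactly those with load at least $\epsilon$. They are thus the heaviest $\gamma_t$ fraction of the loaded edges, and so they carry at least a $\gamma_t$ fraction of the load. All of it is pushed during the epoch, and pushing $\rho$ lowers $\|\mathbf r\|_1$ by $\alpha\rho$. Hence

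$$\|\mathbf r^{t+1}\|_1\le(1-\alpha\gamma_t)\|\mathbf r^t\|_1, \tag{5}$$

which is (2) by Lemma 2.

A residual changes only by being reset to 0 or by receiving at least $(1-\alpha)\epsilon$, and the source starts with $1\ge\epsilon$. So every positive residual is at least $(1-\alpha)\epsilon$. Together with (5) and $1-y\le e^{-y}$, this gives

$$(1-\alpha)\epsilon\,|\mathcal I_T|\le\|\mathbf r^T\|_1\le e^{-\alpha\bar\gamma T}. \tag{6}$$

Thus $T\le\frac1{\alpha\bar\gamma}\log\frac{C_{\alpha,T}}\epsilon$, and multiplying by $\overline{\operatorname{vol}}$ gives (3). ∎

**Remark 3.** By (4), a push replaces $x_u$ with $x_u+\alpha r_u=(\alpha\mathbf e_s+(1-\alpha)\mathbf P\mathbf x)_u$. On a graph without loops, the right side does not involve $x_u$. The push therefore solves the $u$-th equation of (1) for $x_u$ with the other coordinates fixed. This is the Gauss-Seidel equivalence of [3, Theorem 1].

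### 4.2 A bound by the volume of the output

Theorem 1 is now proved. To answer Q2, we repeat the count with only the edges that the algorithm scans.

**Theorem 4 (Output-sensitive run time).** *Let $T$ be the total number of epochs, let $\mathcal S=\bigcup_{t<T}\mathcal S_t$ be the support of the output, and let $\nu=\operatorname{vol}(\mathcal S)$. Then*

$$\sum_{t=0}^{T-1}\operatorname{vol}(\mathcal S_t)\le\frac1\alpha\int_0^1\min\Big\{\frac1\epsilon,\frac\nu y\Big\}\,dy\le\frac\nu\alpha\log\frac e\epsilon. \tag{7}$$

*Proof.* Let $a_t=\sum_{v\in\mathcal S}r^t_v$, so that $a_0=1$. Pushing $\rho$ removes $\rho$ from $\mathcal S$ and returns at most $(1-\alpha)\rho$ to it. Hence $a_t-a_{t+1}\ge\alpha\sum_{u\in\mathcal S_t}r_u^t$.

Among the $\nu$ edges starting in $\mathcal S$, those starting in $\mathcal S_t$ are the heaviest. Their average load is therefore at least $a_t/\nu$, and it is also at least $\epsilon$. For $t<T$ we get

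$$\alpha\operatorname{vol}(\mathcal S_t)\le(a_t-a_{t+1})\min\Big\{\frac1\epsilon,\frac\nu{a_t}\Big\}\le\int_{a_{t+1}}^{a_t}\min\Big\{\frac1\epsilon,\frac\nu y\Big\}\,dy.$$

Summing over $t$ proves the first inequality. The integral over $[0,1]$ equals $\nu\log\frac e{\epsilon\nu}$ if $\epsilon\nu\le1$. Otherwise it equals $1/\epsilon<\nu$. Since $\nu\ge1$ and $\epsilon\le1$, the second inequality follows. ∎

**Remark 5.** The integrand is at most $1/\epsilon$, which gives the bound $\frac1{\alpha\epsilon}$ of [1]. It is also nondecreasing in $\nu$, and $\nu\le m$. For $\epsilon m\le1$ this gives $\frac m\alpha\log\frac e{\epsilon m}$, which is the bound of [9] up to a constant factor.

## 5 Discussion

The proof of Theorem 1 rests on the same three facts as the proof in [3]. The saving is in how the first two are obtained.

| Fact | Route in [3] | Route here |
|---|---|---|
| The error equals the residual mass | Invert $\mathbf I-(1-\alpha)\mathbf P$, telescope over the pushes, and (implicitly) use positivity of the inverse | Take the sum and the norm of one balance equation |
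| An epoch contracts the residual | Index the pushes within the epoch, bound ratios over active and inactive nodes, and compare with their mediant | The heaviest edges carry at least their share |
| The residual is bounded below | Charge each node to a push that reached it | The same observation |

Neither of our proofs uses the order of the pushes within an epoch. Both use $\mathbf r\ge\mathbf 0$, so they do not cover the over-relaxed method FwdPushSOR of [3], whose residuals can be negative.

## A Conventions and dangling nodes

**Numbering of epochs.** In [3] the epoch counter starts at 0, while the sums over all epochs run from 1 to $T$. We have used $0,\dots,T-1$ throughout. The literal version also follows. Since $\gamma_0=1\ge\gamma_T$, inequality (6) gives

$$\alpha\sum_{t=1}^{T}\gamma_t\le\alpha\sum_{t=0}^{T-1}\gamma_t\le\log\frac{C_{\alpha,T}}\epsilon.$$

This yields (3) with the sum and both averages taken over $1,\dots,T$, whenever its denominator is nonzero.

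**Large $\epsilon$.** The condition $\epsilon\le1/d_s$ is implicit in [3], where every queued node is taken to be active, and it is explicit in [2, 12]. If it fails and $s$ is pushed anyway, the algorithm stops after that push. The error falls from 1 to $1-\alpha$, so (2) still holds. Some restriction is necessary for (3), whose logarithm is negative for large $\epsilon$.

**Dangling nodes.** The constructions in [3, Appendix A] add edges until every out-degree is positive, and Theorem 1 applies to the resulting graph.

One may instead keep dangling nodes other than $s$ and give them zero columns in $\mathbf P$. Such a node is active when its residual is positive, and its push sends nothing. Put $\gamma_t=0$ if $\operatorname{vol}(\mathcal I_t)=0$, and $C_{\alpha,T}=\infty$ if $\mathcal I_T=\emptyset$. The residual of a dangling node lies on no edge, but all of it is pushed. So an epoch still pushes at least $\gamma_t\|\mathbf r^t\|_1$, and pushing $\rho$ lowers $\|\mathbf r\|_1$ by at least $\alpha\rho$. This proves (5), (6) and (3).

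For (2), the equation $\mathbf z=\alpha\mathbf r+(1-\alpha)\mathbf P\mathbf z$ still holds and gives $\|\mathbf z\|_1\le\|\mathbf r\|_1$. It also gives $\mathbf z\ge(1-\alpha)^k\mathbf P^k\mathbf z$ for every $k$, so $\mathbf z\ge\mathbf 0$. The error therefore falls by exactly $\alpha$ times the amount pushed. In epoch $t$ this is at least $\alpha\gamma_t\|\mathbf r^t\|_1\ge\alpha\gamma_t\|\mathbf x^*-\mathbf x^t\|_1$, as required.
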